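# Markovian arrival processes with prescribed marginal processes and a prescribed joint law

Claude

*Autonomous unpublished manuscript*

## Abstract

Failure records on two scales, such as time and distance, are usually described by three objects: the process of inter-failure times, the process of inter-failure distances, and the joint law of one time–distance pair. This paper studies when the three can be chosen separately and reproduced exactly by one finite-state model. Let the marginal processes be stationary Markovian arrival processes (irreducible, aperiodic and without simultaneous failures), for instance Markov modulated Poisson processes of any orders. Let the joint law $F$ be multivariate phase-type in the sense of Kulkarni, with singular parts allowed, and let $\Pi$ be the product of its marginals. We prove that some stationary sequence, of any kind, meets this specification if and only if, for every $0\le s<1$, a finite-state multivariate Markovian arrival process has exactly the given marginal processes and exactly the joint law $sF+(1-s)\Pi$. The result holds for any number of scales. The restriction $s<1$ cannot be removed, even for a pair of two-state Markov modulated Poisson processes. No bound on the number of states is obtained.

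## List of acronyms

- **MAP**: Markovian arrival process
- **MMPP**: Markov modulated Poisson process (**MMPP$_2$** when it has two states)
- **MPH$^*$**: Kulkarni's class of multivariate phase-type distributions
- **PH**: Phase-type distribution

## 1. Introduction

When the life of a system is measured both in age and in usage, each failure produces a pair $(T_n,K_n)$: the time elapsed and the distance covered since the previous failure. Yera et al. (2021) point out three features of such data. The variables are not exponential, each of the two sequences is autocorrelated (*intra-dependence*), and $T_n$ and $K_n$ are strongly related (*inter-dependence*). They propose a bivariate MMPP$_2$, built from Marshall–Olkin distributions, whose marginal processes are MMPP$_2$s and whose pairs have an MPH$^*$ law. They also observe that their formulas apply to general sequences of correlated MPH$^*$ vectors, which we call multivariate MAPs.

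This raises the question of how far their program can go. Suppose that a MAP has been chosen for each scale, and an MPH$^*$ law for the pair. Is there a finite-state model with all three? For a single random vector, the theorem of Sklar (1959) allows marginals and dependence to be specified separately. For sequences the three requirements overlap and may contradict each other. Even when they do not, it is not clear that finitely many states can meet them.

Earlier work treats parts of the question. Bladt and Nielsen (2010) construct MPH$^*$ laws with exponential marginals and any correlation in the interior of the possible range. He et al. (2012) and Buchholz (2021) study the correlations reached by such constructions with a given number of phases. Horváth et al. (2005) fit the marginal distribution and the autocorrelations of a univariate MAP in separate steps. In these works, dependence is prescribed through finitely many coefficients. Asmussen and Koole (1993) prove that marked MAPs are dense among marked point processes, but their approximations are not required to preserve any marginal. O'Connor et al. (2020) couple given Markov and hidden Markov chains so as to minimize an expected cost, without prescribing the joint law. To the best of our knowledge, no existence theorem covers whole marginal processes together with a whole joint law.

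Two results are proved here. Theorem 1 shows that, once the joint law is mixed with an arbitrarily small proportion of the independent law, finiteness of the state space is no restriction. If any stationary sequence meets the specification, then a multivariate MAP meets the mixed specification exactly. This holds for all irreducible, aperiodic MAPs without simultaneous failures, all MPH$^*$ joint laws and any number of scales. Theorem 2 shows that the mixing is needed: for two MMPP$_2$s, an arithmetic obstruction can exclude every finite-state model although a stationary one exists.

Several tools are borrowed. Building a stationary coupling from long blocks is standard in ergodic theory (Gray et al., 1975; O'Connor et al., 2021), and our blocks are separated by the splitting method of Athreya and Ney (1978) and Nummelin (1978). Bernstein weights correspond to the order statistics used by Baker (2008) and Bladt and Nielsen (2010). Positivity is obtained from O'Cinneide (1990). The dual condition in Theorem 1 is of the type introduced by Strassen (1965), and our use of density points is in the spirit of measure-theoretic removal lemmas (Petrov, 2013).

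The main new step is Proposition 3. A block approximation normally has an error that is small only in a weak sense. We make the error phase-type and uniformly small, including in the tails and on the singular parts, so that it can be cancelled exactly.

Section 2 presents the problem in the setting of the bivariate MMPP$_2$. Section 3 gives the definitions and the theorems. Section 4 constructs the process, and Section 5 treats the case $s=1$. Section 6 concludes. The technical proofs are in the appendices.

## 2. Motivating case

The two marginal processes of the bivariate MMPP$_2$ share their switching probabilities $a$ and $b$. Both autocorrelation functions therefore decay at the same geometric rate, $(1-a)(1-b)/(1-ab)$. Once the marginal processes are fitted, only two parameters remain for the joint law. For train 36 in Yera et al. (2021), the empirical correlation between time and distance is $0.93$, whereas the fitted one is $0.82$.

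Some restrictions belong to this particular model, while others hold for every model. To see one of the latter, standardize a stationary sequence $(T_n,K_n)$ and put $r=\operatorname{corr}(T_n,K_n)$. We have
$$2(T_0T_l-K_0K_l)=(T_0-K_0)(T_l+K_l)+(T_0+K_0)(T_l-K_l).$$
By the Cauchy–Schwarz inequality, the autocorrelations satisfy
$$|\rho_T(l)-\rho_K(l)|\le 2\sqrt{1-r^2}.$$
Thus strong inter-dependence forces similar intra-dependence on the two scales. We ask whether multivariate MAPs are subject to anything beyond universal constraints of this kind.

## 3. Multivariate MAPs with a prescribed specification

### 3.1. Preliminaries

Consider an absorbing Markov jump process with finitely many phases, in which coordinate $c\in\{1,\dots,d\}$ earns reward at rate $R_{ic}\ge0$ in phase $i$. The law of the vector of total rewards is called MPH$^*$ (Kulkarni, 1989). Let $\mathcal M_d$ be the set of non-negative multiples of MPH$^*$ laws carried by $(0,\infty)^d$.

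We use the following standard closure properties; see Bladt and Nielsen (2017) for background.

- The set $\mathcal M_d$ is a convex cone.
- The one-dimensional marginals of its elements lie in $\mathcal M_1$, and a product of $d$ elements of $\mathcal M_1$ lies in $\mathcal M_d$.
- The law of the rewards, restricted to an event determined by the last phase visited, lies in $\mathcal M_d$. Indeed, conditioning on such an event gives another finite absorbing Markov process.

We also use the characterization of O'Cinneide (1990): *a distribution on $(0,\infty)$ is PH if and only if it has a continuous density that is positive on $(0,\infty)$, and its Laplace transform is rational with a unique pole of maximal real part.* In particular, a PH density is an exponential polynomial. It is asymptotic to a positive multiple of some $t^i$ at $0$, and of some $t^je^{-\lambda t}$ at $\infty$.

### 3.2. The multivariate MAP

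**Definition 1.** A *$d$-variate MAP* is a sequence $(Y_n)$ in $(0,\infty)^d$ with the following structure. There is a stationary, irreducible and aperiodic Markov chain $(Z_n)$ on a finite set. Given this chain, the $Y_n$ are independent, and $Y_n$ has an MPH$^*$ law $G_{Z_n}$. For $d=1$ we simply say MAP.

**Remark 1.** This is the class with matrix representation $\{\boldsymbol\phi,\boldsymbol D_0,\boldsymbol D_1,\boldsymbol R\}$ considered by Yera et al. (2021), under irreducibility, aperiodicity and positivity of the $Y_n$. Given the matrices, take for $Z_n$ the pair of phases entered at failures $n-1$ and $n$.

Conversely, let $(Z_n)$ have transition matrix $P$, and let $G_z$ have representation $(\boldsymbol\alpha_z,\boldsymbol S_z,\boldsymbol R_z)$. Take $\boldsymbol D_0$ block diagonal with blocks $\boldsymbol S_z$, give $\boldsymbol D_1$ the blocks $P(z,z')(-\boldsymbol S_z\boldsymbol e)\boldsymbol\alpha_{z'}$, and stack the $\boldsymbol R_z$. Here $\boldsymbol e$ is a vector of ones.

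Every MMPP with irreducible generator and some positive failure rate satisfies Definition 1.

### 3.3. Realizability of a specification

Fix $d\ge2$ and MAPs $\mathcal A_1,\dots,\mathcal A_d$, with inter-failure laws $F_1,\dots,F_d$. A *coupling* is a law on $(0,\infty)^d$ with marginals $F_1,\dots,F_d$. For a coupling $F$ and $0\le s\le1$, put
$$\Pi=F_1\otimes\dots\otimes F_d,\qquad F^{(s)}=sF+(1-s)\Pi .$$

**Definition 2.** A coupling $F$ is *compatible* if there is a stationary sequence $(Y_n)$ with $Y_n\sim F$ whose $c$-th coordinate process has the law of $\mathcal A_c$, for every $c$. It is *realizable* if this sequence can be chosen to be a $d$-variate MAP.

Compatibility involves no Markov, mixing or ergodicity assumption. Throughout, $[0,\infty]$ carries its usual compact topology.

**Theorem 1.** *Let $\mathcal A_1,\dots,\mathcal A_d$ be MAPs as in Definition 1, and let $F$ be an MPH$^*$ coupling. The following are equivalent.*

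*(a) $F^{(s)}$ is realizable for every $0\le s<1$.*

*(b) $F$ is compatible.*

*(c) For every $L\ge1$, and all continuous functions $A_c$ on $[0,\infty]^L$ and $C_n$ on $[0,\infty]^d$ such that*
$$\sum_{c=1}^dA_c(y_{1c},\dots,y_{Lc})+\sum_{n=1}^LC_n(y_n)\ge0\quad\text{everywhere},$$
*one has $\sum_cE_{\mathcal A_c}A_c+\sum_n\int C_n\,dF\ge0$.*

*Moreover, given any stationary sequence as in Definition 2, the processes in (a) can be chosen to converge to it in distribution as $s\uparrow1$.*

The proof is in Section 4.4. The theorem also describes what happens when $F$ is not compatible.

**Corollary 1.** *There is $s_0>0$, depending only on $\mathcal A_1,\dots,\mathcal A_d$, such that every MPH$^*$ coupling $F$ has a threshold $s^*\in[s_0,1]$ with the following properties. For $0\le s<s^*$, the law $F^{(s)}$ is realizable. For $s^*<s\le1$, it is not even compatible.*

Thus the two notions can differ at only one point of the segment. The next result shows that this does occur.

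**Theorem 2.** *There are two MMPP$_2$s and an MPH$^*$ coupling of their inter-failure laws which is compatible, but is not realizable by a bivariate MAP of any order.*

## 4. Construction of the process

The construction has three ingredients. The first turns a model for $L$ consecutive failures into a stationary process. The second produces any sufficiently small phase-type correction of the joint law. The third provides a model for $L$ failures whose error is such a correction.

### 4.1. Labelled blocks

Let the chain of $\mathcal A_c$ have state set $E_c$, transition matrix $P_c$ and stationary vector $\pi_c$. We take the sets $E_c$ disjoint and call their elements *labels*. Let $\mu_z$ be the PH law attached to label $z$.

Put $X_c=E_c\times[0,\infty]$ and $X=\prod_cX_c$. Let $M_c(z,dt)=\pi_c(z)\mu_z(dt)$ and $\widetilde\Pi=\bigotimes_cM_c$. The law of $L$ consecutive labelled observations of $\mathcal A_c$ is
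$$\Lambda_c=h_c\,M_c^{\otimes L},\qquad h_c=\prod_{n=2}^L\frac{P_c(z_{n-1},z_n)}{\pi_c(z_n)}.$$
The function $h_c$ depends only on the labels.

A point $x\in X^L$ is an array with $d$ rows $x^c\in X_c^L$ and $L$ columns. Column $n$ consists of $d$ labels and a vector $y_n\in[0,\infty]^d$. For a measure $\gamma$ on $X^L$, let $\operatorname{row}_c\gamma$ be the marginal of $x^c$ and $\operatorname{col}_n\gamma$ the marginal of $y_n$. Put $\bar\gamma=L^{-1}\sum_n\operatorname{col}_n\gamma$.

A measure on $X^L$ is *Markovian* if, for each array of labels, it is a finite sum of products $G_1\otimes\dots\otimes G_L$ with $G_n\in\mathcal M_d$. The same word is used for a single row, with $\mathcal M_1$, and for spaces without labels. We write $\gamma\preceq\gamma'$ when $\gamma'-\gamma$ is Markovian. This is stronger than $\gamma\le\gamma'$.

**Definition 3.** A *block model* of length $L$ is a Markovian probability measure $\gamma$ on $X^L$ with $\operatorname{row}_c\gamma=\Lambda_c$ for all $c$. It has *independent labels* if the label sequences of its rows are independent.

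From now on, a *polynomial* is a polynomial in the exponentials $e^{-t}$ of the real coordinates, with coefficients that may depend on the labels. A *Bernstein weight* is a non-negative combination of products of factors $e^{-t}$ and $1-e^{-t}$.

We use two classical facts (Lorentz, 1986). The Bernstein polynomials of a continuous non-negative function on a cube $[0,\infty]^k$ are Bernstein weights and converge to it uniformly. A polynomial that is strictly positive on the closed cube is a Bernstein weight.

**Lemma 1.** *A Markovian measure multiplied by a Bernstein weight is Markovian.*

For non-zero $\mu\in\mathcal M_1$, let $V(\mu)$ be the linear span of the bounded densities $d\nu/d\mu$ with $\nu\in\mathcal M_1$. By Lemma 1 it contains the polynomials.

**Lemma 2.** *Every element of $V(\mu)$ extends continuously to $[0,\infty]$. If $u$ belongs to the algebraic tensor product $V(\mu_1)\otimes\dots\otimes V(\mu_k)$ and is strictly positive on $[0,\infty]^k$, then $u\,\mu_1\otimes\dots\otimes\mu_k$ is a finite sum of products of elements of $\mathcal M_1$.*

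**Lemma 3.** *Every $G\in\mathcal M_d$ is a finite sum $\sum_Sf_S\,\mathrm{Leb}_S$. Here each $S$ is a linear subspace contained in no coordinate hyperplane, $\mathrm{Leb}_S$ is its Lebesgue measure, and $f_S\ge0$. The restriction of $G$ to a line through the origin belongs to $\mathcal M_d$.*

For $z\in E_c$, let $p_z=\pi_c(z)\,d\mu_z/dF_c$ be the conditional probability of label $z$ given the observation. These functions lie in $V(F_c)$, are positive on $(0,\infty)$, and sum to one over $E_c$.

**Lemma 4.** *(i) Each $p_z$ is a uniform limit of Bernstein weights $p'_z\le p_z$.*

*(ii) There are Bernstein weights $w_z$ with $\sum_{z\in E_c}w_z=1$ and $w_z/p_z$ bounded.*

*(iii) There is a PH law $\nu_c$ with $d\nu_c/d\mu_z$ bounded for all $z\in E_c$.*

These four lemmas are proved in Appendix A.

### 4.2. From a block to a stationary process

For $0<\theta<1$, choose an integer $b\ge1$ such that $P_c^{k+1}(z,z')\ge\theta\pi_c(z')$ for all $c,z,z'$ and all $k\ge b$. Put
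$$\omega=\frac{\theta^dL}{L+b+1/2},\qquad m_0=\prod_c\min_z\pi_c(z).$$

**Proposition 1.** *For every block model $\gamma$ of length $L$, there is a $d$-variate MAP with marginal processes $\mathcal A_c$ in which a fraction $\omega$ of the failures lies in blocks drawn from $\gamma$. Its joint law is*
$$\omega\bar\gamma+(1-\omega)B,$$
*where $B\preceq\Pi/m_0$ is a coupling that depends on $\gamma$ only through the law of its labels.*

*If $\gamma$ has independent labels, then $B=\Pi$, and every window of the process, with its labels, is a block model with independent labels.*

*Proof.* Alternate gaps and blocks. Blocks have length $L$, and gaps have independent lengths $k$, uniform on $\{b,b+1\}$. Write
$$P_c^{k+1}=\theta\boldsymbol e\pi_c+(1-\theta)P_{c,k},$$
where $P_{c,k}$ is stochastic. Start from independent labels with laws $\pi_c$. At each gap, toss $d$ independent coins with success probability $\theta$, one for each row.

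If all the coins succeed, draw the next block from $\gamma$. Otherwise generate its rows independently. The first label of row $c$ is then drawn from $\pi_c$ if coin $c$ succeeded. If it failed, the label is drawn from $P_{c,k}(z,\cdot)$, where $z$ is the last label of row $c$ before the gap. The row continues according to $P_c$ and the laws $\mu_z$.

In both cases, fill the gap independently in each row, using a $P_c$-bridge between the adjacent labels and observations from the laws $\mu_z$.

Since $\operatorname{row}_c\gamma=\Lambda_c$, the conditional law of row $c$ of a block, given the past and the coins, depends only on $k$, coin $c$ and $z$. Average over that coin. Given the gap lengths, row $c$ is then exactly the labelled process $\mathcal A_c$.

Write $\gamma$ as a finite mixture of terms with fixed labels and independent MPH$^*$ columns. A cycle, that is, a gap followed by a block, has a finite description: its gap length, coins, labels and mixture term. This description, together with the position in the cycle, is a finite Markov chain. Given the chain, the observations are independent MPH$^*$ vectors.

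From any state one can reach a cycle in which all coins succeed and a fixed mixture term is used. Such cycles can be repeated with either gap length. Hence there is a single recurrent class, and it is aperiodic. The stationary version is a $d$-variate MAP. It is the limit of the shifts of the process just described, so it has the same marginal processes.

Blocks drawn from $\gamma$ cover a fraction $\omega$ of the failures. Elsewhere, the coordinates of a column are independent given its labels. Thus $B$ is a mixture of the laws $\bigotimes_c\mu_{z_c}$, with weights determined by the law of the labels under $\gamma$. Each of these laws has weight at least $m_0$ in $\Pi$, so $B\preceq\Pi/m_0$. Since the joint law and $\bar\gamma$ are couplings, so is $B$.

Finally, if $\gamma$ has independent labels, then gaps, coins and labels have the same law as for $\gamma=\bigotimes_c\Lambda_c$. In that case the rows are independent and $\bar\gamma=\Pi$, which gives the last assertions. $\square$

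### 4.3. Correction and approximation

**Proposition 2.** *There is $s_0>0$ such that, for every MPH$^*$ coupling $G$, the law $G^{(s_0)}$ is realizable. Moreover, for every $L$ there is a block model $\gamma_G$ of length $L$, with independent labels, such that $\operatorname{col}_n\gamma_G=G^{(s_0)}$ for all $n$.*

*Proof.* With $w_z$ and $\nu_c$ from Lemma 4, define the Markovian probability measures
$$\widehat G(z,dy)=\prod_cw_{z_c}(y_c)\,G(dy),\qquad N_c(z,dt)=w_z(t)F_c(dt).$$
The signed measure $\widehat G-\bigotimes_cN_c$ has zero row marginals, and its $y$-marginal is $G-\Pi$. Let $\Delta$ be its label marginal. Then $|\Delta|\le1$, and all one-dimensional marginals of $\Delta$ vanish. Put
$$\gamma=\widetilde\Pi+s_1\Big(\widehat G-\bigotimes_cN_c-\Delta\otimes\nu_1\otimes\dots\otimes\nu_d\Big).$$
This measure has row marginals $M_c$, label marginal $\bigotimes_c\pi_c$ and $y$-marginal $G^{(s_1)}$.

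By Lemmas 2 and 4, there is a constant $C$, independent of $G$, such that $N_c\preceq CM_c$ and $\nu_c\preceq C\pi_c(z)\mu_z$ for all $z\in E_c$. Hence $\gamma$ is Markovian for $s_1=1/(2C^d)$. It is then a block model of length one with independent labels. Proposition 1, with $\theta=1/2$, gives both assertions with $s_0=\omega s_1$. $\square$

**Proposition 3.** *Let $F$ be a compatible MPH$^*$ coupling, with $(Y_n)$ as in Definition 2. Let $L\ge1$, let $\eta>0$, and let $\varphi_1,\dots,\varphi_J$ be continuous functions on $([0,\infty]^d)^L$. There is a block model $\gamma$ of length $L$ such that, for all $n$ and $j$,*
$$\operatorname{col}_n\gamma\preceq F+\eta\Pi,\qquad\Big|\int\varphi_j\,d\gamma-E\varphi_j(Y_1,\dots,Y_L)\Big|\le\eta .$$

The proof is given in Appendix B.

### 4.4. Proofs of Theorem 1 and Corollary 1

*(b) implies (a).* Fix $s<1$. Taking $\theta$ close to one and then $L$ large makes $\omega$ as close to one as we wish. Choose $\theta$, $L$ and $\eta>0$ so that $\omega>s$ and
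$$\alpha:=(\omega-s)s_0-s\eta-(1-\omega)(1/m_0-1)\ge0 .$$
Let $\gamma_*$ be given by Proposition 3. For an MPH$^*$ coupling $G$, apply Proposition 1 to the block model
$$\gamma=\frac s\omega\,\gamma_*+\Big(1-\frac s\omega\Big)\gamma_G .$$
The resulting process has marginal processes $\mathcal A_c$ and joint law
$$s\bar\gamma_*+(\omega-s)\big((1-s_0)\Pi+s_0G\big)+(1-\omega)B. \tag{1}$$

Since $\gamma_G$ has independent labels, the law of the labels under $\gamma$ does not depend on $G$. Neither does $B$. We may therefore define $G$ by
$$(\omega-s)s_0\,G=s\,(F+\eta\Pi-\bar\gamma_*)+(1-\omega)(\Pi/m_0-B)+\alpha\Pi. \tag{2}$$
All three terms on the right belong to $\mathcal M_d$. Their sum has marginals $(\omega-s)s_0F_c$, so $G$ is indeed an MPH$^*$ coupling. Substituting (2) in (1) gives exactly $sF+(1-s)\Pi$.

*Convergence.* Take a convergence-determining sequence $\varphi_1,\varphi_2,\dots$ of continuous functions, each depending on finitely many consecutive vectors of $[0,\infty]^d$. As $s\uparrow1$, let $L\to\infty$ and $\eta\to0$. In Proposition 3, use all translates of $\varphi_1,\dots,\varphi_L$ that fit in the block. A fraction $s$ of the failures lies in blocks drawn from $\gamma_*$, so the expectation of each $\varphi_j$ tends to its expectation under $(Y_n)$.

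*(a) implies (c).* Integrate the pointwise inequality under a process realizing $F^{(s)}$, and let $s\uparrow1$.

*(c) implies (b).* For fixed $L$, condition (c) says that the prescribed expectations define a positive linear functional on the space of functions $\sum_cA_c+\sum_nC_n$. This space contains the constants. By the Hahn–Banach and Riesz theorems, the functional is represented by a probability measure on $([0,\infty]^d)^L$, which has the prescribed row and column marginals.

Concatenate independent blocks with this law and shift uniformly over the $L$ positions. Any subsequential weak limit as $L\to\infty$ satisfies Definition 2. $\square$

*Proof of Corollary 1.* By (c), the set of $s\in[0,1]$ for which $F^{(s)}$ is compatible is a closed interval. It contains $0$, and it contains $s_0$ by Proposition 2. Let $s^*$ be its right end, and apply Theorem 1 to the MPH$^*$ coupling $F^{(s^*)}$. $\square$

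## 5. A compatible specification with no finite-state model

This section proves Theorem 2. In the example, the ratio of distance to time takes five values, which generate a dense multiplicative group. A general stationary model can exploit this density, but a finite-state model cannot.

### 5.1. The specification

Put
$$f(t)=\tfrac12\big(e^{-t}+\sqrt2e^{-\sqrt2t}\big),\qquad\psi(t)=\tfrac12\big(e^{-t}-\sqrt2e^{-\sqrt2t}\big).$$
For $0\le\kappa<1$, let $Z_n\in\{1,-1\}$ keep its value with probability $\kappa$ and be redrawn uniformly otherwise. Let $\mathcal A^\kappa$ be the MAP whose $n$-th observation has density $f+Z_n\psi$. Two consecutive observations have density
$$f\otimes f+\kappa\,\psi\otimes\psi. \tag{3}$$

Each $\mathcal A^\kappa$ is an MMPP$_2$. To see this, represent it by $\boldsymbol D_0=-\operatorname{diag}(1,\sqrt2)$ and $\boldsymbol D_1=-\boldsymbol D_0P$, where $P$ is the transition matrix of $(Z_n)$. For the inner product defined by $(-\boldsymbol D_0)^{-1}$, the matrix $\boldsymbol D_1$ is self-adjoint and positive semidefinite. The matrix $\boldsymbol Q=\boldsymbol D_0+\boldsymbol D_1$ is self-adjoint and negative semidefinite, with kernel spanned by $\boldsymbol e$.

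The vector $\boldsymbol e$ is not an eigenvector of $\boldsymbol D_1$, so it is the sum of two orthogonal eigenvectors. In that basis $\boldsymbol D_1$ is diagonal and non-negative, and $\boldsymbol e$ still has coordinates $(1,1)$. Also $\boldsymbol Q$ has zero row sums and negative diagonal. This is an MMPP$_2$ representation, and the change of basis preserves all joint densities.

We take $\mathcal A_1=\mathcal A^0$ and $\mathcal A_2=\mathcal A^\kappa$, with $\kappa>0$ small.

Let $v_1=2$ and $v_2=2^{\sqrt2}$, and let $\xi$ be standard exponential. Define
$$F=\tfrac1{20}\sum_{i=1}^2\big[\operatorname{law}(\xi/v_i,\xi)+\operatorname{law}(\xi,\xi/v_i)\big]+F_{\rm diag},$$
where $F_{\rm diag}$ is the image under $t\mapsto(t,t)$ of the measure with density
$$f_0(t)=f(t)-\tfrac1{20}\big(2e^{-t}+v_1e^{-v_1t}+v_2e^{-v_2t}\big)\ge\tfrac3{20}e^{-t}.$$
By O'Cinneide's theorem, $f_0(t)\,dt\in\mathcal M_1$. Hence $F$ is an MPH$^*$ law, and both of its marginals have density $f$.

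### 5.2. Compatibility

We first find functions $u_1,u_2$, bounded in absolute value by a multiple of $e^{-t}$, such that
$$\psi(t)=\sum_{i=1}^2\big(u_i(t)-v_iu_i(v_it)\big). \tag{4}$$
Put $\Psi(x)=2^x\psi(2^x)$, $U_i(x)=2^xu_i(2^x)$ and $g(x)=2^x\exp(-2^x)$. We need $|U_i|\le Cg$ and
$$\Psi(x)=U_1(x)-U_1(x+1)+U_2(x)-U_2(x+\sqrt2).$$

The function $\Psi^\circ(x)=\sum_{j\in\mathbb Z}\Psi(x+j)$ is smooth and 1-periodic. It has mean zero because $\int\psi=0$. For integers $m\ne0$, the quantity $|m|\,|1-e^{2\pi im\sqrt2}|$ is bounded away from zero. Division of Fourier coefficients therefore gives a bounded, real, 1-periodic function $W$ with
$$W(x)-W(x+\sqrt2)=\Psi^\circ(x).$$

Take $U_2=W1_{[0,1)}$ and $R(x)=\Psi(x)-U_2(x)+U_2(x+\sqrt2)$. Then $|R|\le Cg$ and $\sum_jR(x+j)=0$. Define
$$U_1(x)=\sum_{j\ge0}R(x+j)=-\sum_{j<0}R(x+j).$$
The first series bounds $|U_1|$ by a multiple of $g$ for $x\ge0$, and the second does so for $x\le0$. Since $U_1(x)-U_1(x+1)=R(x)$, equation (4) follows.

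Let $J_i$ be the image of $u_i(t)\,dt$ under $t\mapsto(t/v_i,t)$, minus its image under $t\mapsto(t/v_i,t/v_i)$. Put $J=J_1+J_2$. The first marginal of $J$ is zero, and by (4) the second has density $\psi$. Also $|J|$ is bounded by a multiple of $F$. For small $\kappa>0$, the measures $F\pm\kappa J$ are therefore probabilities, with marginal densities $f$ and $f\pm\kappa\psi$.

Let $(Z_n,K_n)$ be the labelled process $\mathcal A^\kappa$. Given this process, draw the $T_n$ independently. For $T_n$, use the conditional law of the first coordinate under $F+\kappa Z_{n-1}J$, given that the second equals $K_n$.

Given all variables of index less than $n$, the variable $K_n$ has density $f+\kappa Z_{n-1}\psi$. So $(T_n,K_n)$ has conditional law $F+\kappa Z_{n-1}J$. It follows that the $T_n$ are independent with density $f$, which is the process $\mathcal A^0$. The sequence of pairs is stationary, and $(T_n,K_n)\sim F$ because $EZ_{n-1}=0$. Thus $F$ is compatible.

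### 5.3. The obstruction

Let $\mathbb G=\{2^{i+j\sqrt2}:i,j\in\mathbb Z\}$. The functions $\lambda t^je^{-\lambda t}$, with $\operatorname{Re}\lambda>0$ and $j\ge0$, are linearly independent. Define a linear functional $\ell$ on their span by setting $\ell(\lambda e^{-\lambda t})=1$ for $\lambda\in\mathbb G$, and $\ell=0$ on all the other basis functions.

The value of $\ell$ on the density of a random variable does not change when the variable is multiplied by an element of $\mathbb G$. Since $\sqrt2\notin\mathbb G$, we have $\ell(f)=\ell(\psi)=1/2$.

Suppose that a bivariate MAP realizes $F$, with transition matrix $P'$, stationary vector $\pi'$ and laws $G_z$. Each $G_z$ is carried by the five lines that carry $F$, and their slopes lie in $\mathbb G$. By Lemma 3, its restriction to each line belongs to $\mathcal M_2$. Hence $\ell$ takes the same value $\ell_z$ on the two marginal densities of $G_z$.

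Consequently $\ell\otimes\ell$ takes the same value,
$$\sum_{z,z'}\pi'(z)P'(z,z')\,\ell_z\ell_{z'},$$
on the densities of $(T_1,T_2)$ and of $(K_1,K_2)$. By (3), these values are $1/4$ and $(1+\kappa)/4$. This contradiction proves Theorem 2. $\square$

## 6. Conclusions

For MAP marginals as in Definition 1 and an MPH$^*$ joint law, finite-state models and arbitrary stationary sequences have the same threshold on the segment joining the independent law to that joint law. Below the threshold, the marginal processes and the joint law can all be matched exactly. The marginal processes may thus be fitted first, each with its own order. At the threshold itself a finite-state model may fail to exist.

The processes constructed here have coordinates equal in law to the given MAPs or MMPPs, but in general they are not of the Marshall–Olkin form of Yera et al. (2021). The proof uses a separation argument and gives no bound on their order. Finding such bounds, and characterizing the specifications that are realizable at the threshold, remain open.

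## Appendix A. Proofs of Lemmas 1–4

*Proof of Lemma 1.* It suffices to multiply $G\in\mathcal M_d$ by one factor $e^{-y_c}$ or $1-e^{-y_c}$. Add to the phase process a flag that is raised at rate $R_{ic}$ in phase $i$ and then stays raised. Given the original path, the flag is still down at absorption with probability $e^{-y_c}$. Both weighted measures are thus restrictions to events determined by the last phase of the enlarged process. $\square$

*Proof of Lemma 2.* Let $-\lambda$ be the dominant pole of $\mu$, and let $\nu\in\mathcal M_1$ satisfy $\nu\le C\mu$. The asymptotics in Section 3.1 show that $d\nu/d\mu$ has finite limits at $0$ and $\infty$. They also show that each pole of $\nu$ either equals $-\lambda$ or has smaller real part. This property of the poles passes to $u\mu$ for every $u\in V(\mu)$.

If $u>0$ on $[0,\infty]$, then $u\mu$ has a positive density, and $-\lambda$ is a pole because $u(\infty)>0$. O'Cinneide's theorem settles the case $k=1$.

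For general $k$, let $m=\min u>0$, and let $\mathcal B_N$ be the Bernstein operator in the variable $e^{-t}$. Write $u$ as a finite sum of products and telescope each product. This gives
$$u-\mathcal B_N^{\otimes k}u=\sum_i\varepsilon_i\,w_{i1}\otimes\dots\otimes w_{ik},$$
with $w_{in}\in V(\mu_n)$, $\|w_{in}\|_\infty\le1/2$, $\varepsilon_i\ge0$, and $\sum_i\varepsilon_i\to0$ as $N\to\infty$. Take $N$ with $\sum_i\varepsilon_i\le m$. Then
$$u=\mathcal B_N^{\otimes k}(u-m)+\Big(m-\sum_i\varepsilon_i\Big)+\sum_i\varepsilon_i\,(1+w_{i1}\otimes\dots\otimes w_{ik}).$$
The first two terms are Bernstein weights, so Lemma 1 applies to them. For the others, use the case $k=1$ and the identity
$$1+w_1\otimes\dots\otimes w_k=2^{1-k}\sum_{\substack{\sigma\in\{\pm1\}^k\\ \sigma_1\cdots\sigma_k=1}}\ \bigotimes_n(1+\sigma_nw_n).\qquad\square$$

*Proof of Lemma 3.* Condition on the sequence of phases visited. The reward vector is then a linear image of independent exponential variables. It is absolutely continuous on the span $S$ of the reward vectors of those phases. There are finitely many possible spans. None that has positive probability lies in a coordinate hyperplane, since $G$ is carried by $(0,\infty)^d$.

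Up to a null set, the total reward lies on a given line through the origin exactly when all visited phases have their reward vectors on that line. This event can be recorded by a flag, which gives the second assertion. $\square$

*Proof of Lemma 4.* Let $\beta_z$ be the product of $(1-e^{-t})^N$, included if $p_z(0)=0$, and $e^{-Nt}$, included if $p_z(\infty)=0$. The empty product is one. By the asymptotics of PH densities, $\beta_z\le Cp_z$ for all $z$ when $N$ and $C$ are large.

(i) For $0<\sigma<1$, the function $(p_z-\sigma)_+/\beta_z$ extends continuously to $[0,\infty]$. Approximate it within $\sigma/C$ by a Bernstein weight, and multiply by $\beta_z$. The result $p'_z$ satisfies $|p'_z-(p_z-\sigma)_+|\le\sigma p_z$. Since $(p_z-\sigma)_+\le(1-\sigma)p_z$, we get $p_z-2\sigma\le p'_z\le p_z$.

(ii) Choose $z_0,z_\infty\in E_c$, possibly equal, with $p_{z_0}(0)>0$ and $p_{z_\infty}(\infty)>0$. Expand $1=(e^{-t}+(1-e^{-t}))^{2N}$. Assign to $z_0$ the terms containing the factor $e^{-Nt}$. Assign to $z_\infty$ the others, which contain $(1-e^{-t})^N$. All other labels receive zero.

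(iii) Take the Erlang density proportional to $t^Ne^{-Nt}$, with $N$ large. $\square$

## Appendix B. Proof of Proposition 3

We may assume $\eta<1$ and $|\varphi_j|\le1$. It is enough to prove the result with $\eta$ replaced by a multiple of $\eta$ that depends only on $d$.

Attach labels to each row of $(Y_1,\dots,Y_L)$ according to their conditional law under $\Lambda_c$. This gives a law $\Lambda$ on $X^L$ with $\operatorname{row}_c\Lambda=\Lambda_c$ and $\operatorname{col}_n\Lambda=F$. Define also
$$\widetilde F(z,dy)=\prod_cp_{z_c}(y_c)\,F(dy).$$
This is a probability measure on $X$ with marginals $M_c$. It need not be Markovian.

**Continuity of marginal densities.** Let $\Gamma$ be a product of $L$ factors, each equal to $\widetilde F$ or $\widetilde\Pi$, and let $H$ be continuous on $X^L$. The measure $\operatorname{col}_n(H\Gamma)$ has a density with respect to $F$ or $\Pi$, according to the $n$-th factor. It is obtained by integrating out the other columns and summing over the labels of column $n$ with weights $\prod_cp_{z_c}$. We always use this version, which is continuous on the whole cube $[0,\infty]^d$.

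The density of $\operatorname{row}_c(H\Gamma)$ with respect to $M_c^{\otimes L}$ is also continuous. It is a conditional expectation, hence a contraction of $H$ in the supremum norm, and $M_c^{\otimes L}$ has full support. By the Stone–Weierstrass theorem it suffices to treat products over columns, and thus a single column.

For one column with factor $\widetilde F$ and a fixed label $z_c$, the density has the form $E_F[w(y)\mid y_c=t]$, with $w$ continuous. For polynomial $w$ this lies in $V(F_c)$ by Lemma 1, and so is continuous by Lemma 2. The general case follows by uniform approximation. The same argument applies to $\widetilde\Pi$.

**Step 1: a continuous density with nearly correct marginals.** For continuous $H\ge0$, put $\gamma=H\widetilde F^{\otimes L}$ and consider the vector
$$\Big(\Big(\frac{d\operatorname{row}_c\gamma}{dM_c^{\otimes L}}\Big)_c,\ \Big(\frac{d\operatorname{col}_n\gamma}{dF}\Big)_n,\ \Big(\int\varphi_j\,d\gamma\Big)_j\Big)$$
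in $\prod_cL^1(M_c^{\otimes L})\times L^1(F)^L\times\mathbb R^J$. These vectors form a convex cone. We claim that its closure contains the corresponding vector of $\Lambda$.

Otherwise the Hahn–Banach theorem gives bounded Borel functions $A_c$ and $C_n$, and a linear combination $\varphi$ of the $\varphi_j$, such that
$$\Phi(x)=\sum_cA_c(x^c)+\sum_nC_n(y_n)+\varphi(y_1,\dots,y_L)$$
satisfies $\int\Phi\,d\Lambda<0$ and $\Phi\ge0$ almost everywhere for $\widetilde F^{\otimes L}$. Since the $p_z$ are positive on $(0,\infty)$, for every array of labels we have $\Phi\ge0$ almost everywhere for $F^{\otimes L}$.

Write $F=\sum_Sf_S\,\mathrm{Leb}_S$ as in Lemma 3. For $\Lambda$-almost every $x$, the following hold.

- The real coordinates of each row $x^c$ form a Lebesgue point of $A_c$, with the labels fixed. This is because $\Lambda_c$ is absolutely continuous.
- Each $y_n$ lies in one of the subspaces, say $S_n$. Relative to $S_n$, it is a Lebesgue point of $C_n$ and a density point of $\{f_{S_n}>0\}$. This is because $y_n\sim F$.

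Fix such an $x$. Keep its labels, and replace each $y_n$ independently by a uniform point $y'_n$ of the ball of radius $r$ about $y_n$ in $S_n$. Call the result $x'$.

No $S_n$ lies in a coordinate hyperplane. So each row of $x'$ has a density of order at most $r^{-L}$, supported in a cube of side $2r$ about the original row. Hence $\Phi(x')\to\Phi(x)$ in probability as $r\to0$.

With probability tending to one, $f_{S_n}(y_n')>0$ for all $n$. On that event, the law of $(y'_1,\dots,y'_L)$ is absolutely continuous with respect to $F^{\otimes L}$, so $\Phi(x')\ge0$ almost surely. Therefore $\Phi(x)\ge0$. This contradicts $\int\Phi\,d\Lambda<0$ and proves the claim.

**Step 2: truncation.** Put $\zeta=\eta/L$ and $\bar h=\max_c\|h_c\|_\infty$. Choose $\delta>0$ such that
$$\bar hL\delta\le\zeta^2,\qquad\delta\,(2\bar h/\zeta)^d\le\zeta. \tag{5}$$
Take $H$ from Step 1, with row densities $k_c$ and column densities $g_n$, and define
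$$H_0=H\prod_c\frac{h_c}{\max(h_c,k_c)}\prod_n\frac1{\max(1,g_n)}.$$
The $c$-th factor is taken to be zero for labels with $h_c=0$. The function $H_0$ is continuous, and the mass removed is at most $\sum_c\|k_c-h_c\|_1+\sum_n\|g_n-1\|_1$.

By Step 1, we can choose $H$ so that $\gamma_0=H_0\widetilde F^{\otimes L}$ has mass at least $1-\delta$ and $|\int\varphi_j\,d(\gamma_0-\Lambda)|\le\delta$ for all $j$. Its marginals have the form
$$\operatorname{row}_c\gamma_0=(h_c-r_c)M_c^{\otimes L},\qquad\operatorname{col}_n\gamma_0=(1-D_n)F,$$
with continuous functions $0\le r_c\le h_c$ and $0\le D_n\le1$. Also $\int D_n\,dF\le\delta$.

**Step 3: restoring the missing mass.** The deficit $D_n$ has small integral, but it may be close to one somewhere, for instance in the tails. We put it back one column at a time.

Let $E_n$ denote conditional expectation under $M_c^{\otimes L}$ given the real coordinate $t_n$, with all labels averaged out. It preserves continuity, and $E_nh_c=1$. Put $q_{cn}=E_nr_c$. Computing the marginal of $y_{nc}$ under $\gamma_0$ in two ways shows that $q_{cn}F_c$ is the $c$-th marginal of $D_nF$. In particular, $\int q_{cn}\,dF_c\le\delta$.

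Share the row deficit among the columns by means of
$$\chi_{cn}=\frac{q_{cn}(t_n)}{\delta+\sum_mq_{cm}(t_m)},\qquad\sum_n\chi_{cn}\le1 .$$
Where $q_{cn}>0$, we have $1-\chi_{cn}\le(\delta+\sum_{m\ne n}q_{cm})/q_{cn}$. The columns are independent under $M_c^{\otimes L}$, so by (5),
$$E_n[r_c(1-\chi_{cn})]\le\min\big(q_{cn},\ \bar hL\delta/q_{cn}\big)\le\zeta .$$
Where $q_{cn}=0$, the left side vanishes. Thus $q_{cn}\le E_n[r_c\chi_{cn}]+\zeta$ everywhere. The continuous functions
$$a_{cn}=\frac{r_c\chi_{cn}+\zeta h_c}{E_n[r_c\chi_{cn}]+\zeta}$$
therefore satisfy
$$E_na_{cn}=1,\qquad0\le a_{cn}\le2\bar h/\zeta,\qquad\sum_nq_{cn}a_{cn}\le r_c+\eta h_c. \tag{6}$$

Let $\Gamma_n$ be the product measure with $\widetilde F$ in column $n$ and $\widetilde\Pi$ in the other columns. Define
$$H_n=D_n(y_n)\prod_ca_{cn}(x^c),\qquad\gamma_n=H_n\Gamma_n .$$
Under $\Gamma_n$, the rows are conditionally independent given $y_n$, and row $c$ has the law $M_c^{\otimes L}$ conditioned on $t_n=y_{nc}$. By (5) and (6):

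- $\operatorname{col}_n\gamma_n$ has density $D_n$ with respect to $F$;
- $\operatorname{row}_c\gamma_n$ has density $q_{cn}a_{cn}$;
- for $m\ne n$, the density of $\operatorname{col}_m\gamma_n$ with respect to $\Pi$ is at most $\delta(2\bar h/\zeta)^d\le\zeta$.

Put $\gamma'=\gamma_0+\gamma_1+\dots+\gamma_L$. Its row densities are at most $(1+\eta)h_c$. In column $n$, the terms $\gamma_0$ and $\gamma_n$ together have density identically one with respect to $F$. The other terms together have density at most $\eta$ with respect to $\Pi$. The added mass is at most $L\delta\le\eta$. All of $H_0,\dots,H_L$ vanish for label arrays at which some $h_c$ vanishes.

**Step 4: passing to a Markovian measure.** In the definition of $\gamma'$, replace $H_0,\dots,H_L$ by their Bernstein polynomials. Also replace $\widetilde F$ by
$$\prod_cp'_{z_c}(y_c)\,F(dy)\le\widetilde F,$$
with $p'_z$ from Lemma 4(i). By Lemma 1, the resulting measure $\gamma''$ is Markovian. If the approximations are close enough, then $\gamma''$ is within $\eta$ of $\gamma'$ in total variation, and the following bounds hold.

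The density of $\operatorname{row}_c\gamma''$ is zero for label sequences with $h_c=0$. For the other label sequences, it is strictly less than $(1+2\eta)h_c$ on $[0,\infty]^L$. Here we use that $h_c$ takes finitely many values and that the reference measures have decreased. For fixed labels $z_1,\dots,z_L$, this density lies in $\bigotimes_nV(\mu_{z_n})$, since the marginal is a sum of products of PH measures dominated by multiples of the $\mu_{z_n}$. Lemma 2 gives
$$\operatorname{row}_c\gamma''\preceq(1+2\eta)\Lambda_c. \tag{7}$$

Moreover, $\operatorname{col}_n\gamma''=u_nF+v_n\Pi$. Here $u_n$ is a polynomial with $|u_n-1|<\eta$, and $v_n\in\bigotimes_cV(F_c)$ satisfies $0\le v_n<2\eta$. Both bounds hold on the closed cube. By Lemmas 1 and 2,
$$\operatorname{col}_n\gamma''\preceq(1+\eta)F+2\eta\Pi. \tag{8}$$

**Step 5: completing the rows.** By (7), the measures
$$\rho_c=(1+3\eta)\Lambda_c-\operatorname{row}_c\gamma''$$
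are Markovian and have a common mass $m\ge\eta$. The marginal $\rho_{cn}$ of $t_n$ under $\rho_c$ has a density in $V(F_c)$, which is at most $1+3\eta-\min u_n<4\eta$. Hence $m\le4\eta$, and $\rho_{cn}\preceq4\eta F_c$ by Lemma 2. Define
$$\gamma=\frac1{1+3\eta}\Big(\gamma''+m^{1-d}\bigotimes_c\rho_c\Big).$$
This measure is Markovian and has row marginals $\Lambda_c$, so it is a block model. Furthermore,
$$m^{1-d}\bigotimes_c\rho_{cn}\preceq\eta^{1-d}(4\eta)^d\,\Pi=4^d\eta\,\Pi .$$
Together with (8), this gives
$$\operatorname{col}_n\gamma\preceq F+(4^d+2)\eta\,\Pi .$$
Finally, $\gamma$ differs from $\gamma_0$ in total variation by at most an absolute constant times $\eta$. This gives the bounds for the $\varphi_j$ and completes the proof. $\square$
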